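# Small credible sets without a change point in Bayesian variance change point detection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what the size of a change point credible set measures when the variance need not be piecewise constant. We study the variational posterior of PRISCA, a method that declares a change whenever a credible set is small. For any variance sequence that is bounded above and below, and that $L$ changes fit appreciably better than $L-1$, we prove that all $L$ credible sets have bounded cardinality as the sample grows. A smooth trend thus produces $L$ sharply located change points, for every $L$. The proof rests on a bound for the number of near-maximizers of a random walk that is uniform in the drift and the horizon. Under a gradual change we identify the limit of the posterior, and show that independent replicates give asymptotically disjoint sets. Finally, a set of level $1-e^{-r}$ has order $r^2$ points at a gradual change and $O(r)$ points at a jump. This gives a detection rule that separates the two.

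## 1 Introduction

Bayesian change point methods return a distribution over the time of a change (Smith, 1975). Building on Wang et al. (2020), Cappello and Madrid Padilla (2022) made this approach scalable for changes in variance. Their method, PRISCA, multiplies $L$ single change point models and fits the product variationally. Each component yields a credible set, which need not be an interval. The cardinality of the set also decides whether a change is reported. For $T$ observations the threshold is $T/2$, which Berlind, Cappello and Madrid Padilla (2025) lower to slightly more than $\log T$.

In applications the variance may move gradually. For six years of daily wave heights, whose volatility is seasonal, PRISCA finds about two changes a year, with sets averaging 10.7 days. Do such small sets show that the transitions are abrupt? More generally, how large can a variance profile make the sets?

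One would expect a slow transition to give a large set. For a smooth profile, the expected log-likelihood is typically flat over about $T^{1/2}$ locations, and the best split fluctuates over about $T^{2/3}$. We show that the credible set has neither size. It contains a bounded number of points.

### 1.1 Our contributions and related work

The closest result is Corollary 1 of Berlind et al. (2025). It bounds the credible set of the single change point model by $O(\kappa^{-2}\log T)$ when the data have exactly one change, of size $\kappa$. Their change may lie near an end of the sequence, which we do not cover in general. Our bound needs no true change and no smoothness, applies to the variational posterior with any fixed $L$, and does not grow with $T$.

Bühlmann and Yu (2002) and Banerjee and McKeague (2007) study a step fitted to a smooth regression curve and obtain cube-root asymptotics for the split. The latter point out that intervals calibrated under a change point model are then too narrow. Jun, Pinkse and Wan (2015) study tempered quasi-posteriors in cube-root problems. These works describe the cube-root scale, whereas the cardinality of a credible set is determined at the scale of single observations.

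Our main tool is an isolation lemma in the spirit of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006). Their bounds deteriorate with the number of random weights, and ours, for step functions, does not. Ota (2026) gives sharp bounds on the diameter of the near-maximizers of a Gaussian process with drift. For a random walk the expected diameter can grow with the horizon, so cardinality needs a different argument. The limit law that we obtain is the valley of Golosov (1984), known from random walks in random environments.

The contributions are as follows. (a) We bound the number of near-maximizers of a random walk with arbitrary drift. (b) We deduce that PRISCA's credible sets are small whether or not a change point exists. (c) We find the limiting posterior at a gradual change. (d) We show that the growth of a set with its level distinguishes a jump from a trend.

Section 2 treats arbitrary variances, Section 3 treats gradual changes, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

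## 2 Product of single change point models under an arbitrary variance

We observe $Y_t=\sqrt{v_t}\,\varepsilon_t$ for $t=1,\dots,T$, and put $X_t=Y_t^2$. We fit PRISCA with baseline variance one, a uniform prior on locations, and fixed $L\ge1$ and $a_0>0$. Component $l$ multiplies the precision from time $t_l$ onwards by a $\mathrm{Gamma}(a_0,a_0)$ variable.

A *configuration* $z=(t_l,\theta_l)_{l\le L}$ has log precision $f_i(z)=\sum_l\theta_l1\{t_l\le i\}$. Let $\rho(x)=x-1-\log x$, $a_t=a_0+(T-t+1)/2$ and $\psi_t=\log\Gamma(a_t)+a_t-a_t\log a_t$. Define

$$
\ell(f)=\frac12\sum_{i=1}^T\{f_i-X_i(e^{f_i}-1)\},\qquad
\Phi(z)=\ell(f(z))+\sum_{l=1}^L\{\psi_{t_l}-a_0\rho(e^{\theta_l})\}.
$$

Under a variational distribution $q$, the locations $\tau_l$ are independent with laws $\alpha_l$. Given $\tau_l=t$, the multiplier is Gamma with shape $a_t$ and mean $e^{\theta_l(t)}$. Write $Z=(\tau_l,\theta_l(\tau_l))_{l\le L}$, and let $H$ denote entropy. Up to a constant,

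$$
\mathrm{ELBO}(q)=\mathbb E_q\Phi(Z)+\sum_lH(\alpha_l).\tag{1}
$$

PRISCA's backfitting algorithm maximizes (1) over one component at a time. The update is

$$
\alpha_l(t)\propto\exp\Big\{\max_\theta\mathbb E_q\Phi\big((t,\theta),Z_{-l}\big)\Big\},\tag{2}
$$

with $\theta_l(t)$ the maximizer. We write $\hat t_l$ for a mode of $\alpha_l$. The credible set $\mathcal{CS}(\alpha_l,p)$ collects the most probable times until their mass exceeds $p$.

Fix a nonnegative sequence $\Delta_T=O_P(1)$. We call $(q,l)$ *admissible* if $\mathrm{ELBO}(q)\ge\sup\mathrm{ELBO}-\Delta_T$ and component $l$ satisfies (2). This includes every component of an ELBO maximizer, and hence the exact posterior when $L=1$.

### 2.1 Theory

Let $\bar\ell$ be $\ell$ with each $X_i$ replaced by $v_i$. Let $M_k$ be the maximum of $\bar\ell(f)$ over step functions with at most $k$ jumps, where $f_0=0$.

**Assumption 1.** The $\varepsilon_t$ are i.i.d. with a fixed law, and $\varepsilon_t^2$ has a continuous distribution with mean one. Also, $\mathbb E|\log\varepsilon_t^2|<\infty$ and $\mathbb E|\varepsilon_t|^{4+2\gamma}<\infty$ for some $\gamma>0$. There are a bounded sequence $\kappa=\kappa_T>0$ and a constant $\delta>0$ such that:

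a. $|\log v_t|\le\kappa$ for all $t$.

b. Either $\kappa$ is fixed, or $\varepsilon_t\sim N(0,1)$ and $\kappa^2T/\log T\to\infty$.

c. $M_L-M_{L-1}\ge\delta\kappa^2T$.

The variances may depend on $T$ and are otherwise arbitrary. Condition c says that the $L$th step improves the population fit. It excludes redundant components, but does not require any change point to exist.

**Theorem 1.** *Suppose that Assumption 1 holds. For any $r_T>0$ and $p_T=1-e^{-r_T}$,*

$$
\sup_{(q,l)\text{ admissible}}|\mathcal{CS}(\alpha_l,p_T)|=O_P\!\left(\frac{(1+r_T)^2}{\kappa^2}\right).
$$

*If $\kappa$ is fixed and backfitting starts from the maximum likelihood segmentation with $L$ changes, then every update produces an admissible pair, for a suitable $\Delta_T=O_P(1)$.*

At a fixed level, the order $\kappa^{-2}$ is the usual localization rate for a true jump of size $\kappa$. Theorem 1 gives the same order when the change is spread over the whole sample. The starting point in the second statement can be computed by dynamic programming.

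The theorem follows from a general fact about partial sums.

**Proposition 1.** *Let $A\ge1$ and $\gamma>0$. Let $\xi_1,\dots,\xi_T$ be independent and centered, with $\mathbb E\xi_i^2\ge1/A$ and $\mathbb E|\xi_i|^{2+\gamma}\le A$. Let $\mathcal Z$ be a compact metric space, and let $F:\mathcal Z\to\mathbb R$ and $g:\mathcal Z\to[-1,1]^T$ be continuous. Say that $z$ jumps at $t$ if $g_t(z)\ne g_{t-1}(z)$, where $g_0=0$. Suppose that the jumps of each $z$ have size at least $1/A$ and are at least $T/A$ apart.*

*Let $\mathcal U(r)$ be the set of jump times of all $z$ at which $F(z)+\langle\xi,g(z)\rangle$ is within $r$ of its maximum. There is $C=C(A,\gamma)$ such that, for all integers $m\ge1$ and all $k\ge1$,*

$$
\mathbb E|\mathcal U(\sqrt m)|\le Cm,\tag{3}
$$

$$
\mathbb P\Big(\Big|\sum_{i\in I}\xi_i\Big|>k\sqrt m\ \text{ for some }t\in\mathcal U(\sqrt m)\text{ and interval }I\subset[t-m,t+m]\Big)\le Ck^{-\gamma}.\tag{4}
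$$

The constant depends on neither $F$ nor $T$. In particular, a random walk plus any deterministic sequence spends an expected time $O(r^2)$ within $r\ge1$ of its maximum.

## 3 Gradual changes in variance

### 3.1 The limiting posterior

**Assumption 2.** The noise is as in Assumption 1, and $v_t=v(t/T)$. The fixed function $v$ is bounded away from zero, right-continuous, and Lipschitz between finitely many discontinuities in $[0,1)$. We set $v(0-)=1$, so that $0$ is a discontinuity if $v(0)\neq1$. Finally, $v$ is not a step function with fewer than $L$ discontinuities.

Assumption 2 implies Assumption 1 with $\kappa$ fixed.

**Corollary 1.** *Suppose that Assumption 2 holds, $p\in(0,1)$ is fixed, and $q$ maximizes the ELBO. Then the $L$ credible sets have cardinality $O_P(1)$, and they are pairwise disjoint with probability approaching one.*

For a nonconstant Lipschitz profile, any diverging threshold on the cardinality therefore reports $L$ changes, for every $L$. Removing overlapping sets does not alter this.

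To describe the sets, consider $f(u)=\sum_l\vartheta_l1\{u_l\le u\}$ with $0\le u_1\le\dots\le u_L\le1$, and let

$$
\ell_\infty(f)=\frac12\int_0^1\{f-v(e^f-1)\}\,du .
$$

**Assumption 3.** The function $\ell_\infty$ has a unique maximizer $(u_l,\vartheta_l)_{l\le L}$.

For example, this holds for every $L$ when $v(u)=e^{bu}$ with $b\ne0$. Under Assumptions 2 and 3 we have $u_1<\dots<u_L<1$ and $\vartheta_l\neq0$. We label the components of $q$ by increasing mode.

Let $V_0=0$. Let $(V_i)_{i\ge0}$ and $(V_{-i})_{i\ge0}$ be independent random walks, with steps $1-\varepsilon^2$ and $\varepsilon^2-1$ respectively, each conditioned to stay positive forever. Section S5 recalls the construction.

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold, that $u_l>0$, and that $v$ is continuous at $u_l$. For any measurable choice of $q$ with $(q,l)$ admissible,*

$$
\Big(\alpha_l\big(\hat t_l+i\,\mathrm{sign}\,\vartheta_l\big)\Big)_{i\in\mathbb Z}\ \Longrightarrow\ 
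\left(\frac{e^{-|\vartheta_l|V_i/2}}{\sum_je^{-|\vartheta_l|V_j/2}}\right)_{i\in\mathbb Z}\quad\text{in }\ell^1(\mathbb Z).
$$

*Moreover, $\max_t\mathbb P\{t\in\mathcal{CS}(\alpha_l,p)\}\to0$ for every fixed $p\in(0,1)$.*

The limit depends on the profile only through the fitted step $\vartheta_l$. The slope of $v$ at $u_l$ plays no role. By the last statement, no deterministic target is covered with nonvanishing probability, including the best population split $Tu_l$. Since the sets have bounded size, the $l$th sets from two independent replicates are disjoint with probability approaching one.

### 3.2 How to tell a jump from a trend

The two situations differ in how fast the set grows with its level. Put

$$
\lambda_l=e^{\vartheta_1+\dots+\vartheta_l},\qquad\lambda_0=1,\qquad v_l^*=\frac{\vartheta_l}{\lambda_l-\lambda_{l-1}}.
$$

An observation with variance $v_l^*$ is fitted equally well, on average, by the precisions $\lambda_{l-1}$ and $\lambda_l$.

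**Theorem 3.** *Suppose that Assumption 2 holds. Let $r_T\to\infty$ with $r_T\le T^{1/3}$, and let $p_T=1-e^{-r_T}$.*

*(i) For each $\epsilon>0$ there is $c>0$ such that the following holds with probability at least $1-\epsilon$ for large $T$. If $(q,l)$ is admissible and $|\hat t_l-Tu|>r_T^2$ for $u=0$ and for every discontinuity $u$, then $|\mathcal{CS}(\alpha_l,p_T)|\ge cr_T^2$.*

*(ii) Suppose also that Assumption 3 holds, that $u_l$ is a discontinuity, and that $v_l^*\notin\{v(u_l-),v(u_l)\}$. Then, uniformly over $q$ with $(q,l)$ admissible, $|\mathcal{CS}(\alpha_l,p_T)|=O_P(r_T)$.*

Part (i) shows that the square in Theorem 1 is sharp. Taking $r_T=\log T$ suggests reporting component $l$ only if

$$
|\mathcal{CS}(\alpha_l,1-1/T)|\le(\log T)^{3/2}.\tag{5}
$$

**Corollary 2.** *Suppose that Assumption 2 holds. With probability approaching one, every admissible component satisfying (5) has its mode within $\log^2T$ of the start of the sequence or of a discontinuity. If $v$ is a step function with exactly $L$ discontinuities, then with probability approaching one every admissible component satisfies (5).*

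Rule (5) uses only the vectors that PRISCA already returns. Its threshold has the form proposed by Berlind et al. (2025). The difference is that the level tends to one, and Corollary 1 shows that this is necessary.

## 4 Discussion

A small credible set at a fixed level is not evidence of an abrupt change. Noise selects a bounded number of locations even when the variance is smooth, and a new sample selects different ones. Information about abruptness lies in the tail of the posterior, where the set grows quadratically in $r$ for a trend and at most linearly for a jump.

Our results assume independent noise and fixed $L$, and they exclude redundant components. They cover near-maximizers of the ELBO and backfitting from the maximum likelihood segmentation. From its default initialization, the algorithm may stop at a poorer local optimum, which we do not analyze. Rule (5) is justified asymptotically. It separates powers of $\log T$, so it would need calibration at moderate sample sizes.

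---

## SUPPLEMENTARY MATERIAL

Constants $c,C>0$ do not depend on $T$ and may change from line to line. Outside the proof of Proposition 1, we write $\xi_i=X_i-v_i$.

## S1 Auxiliary derivations

*The ELBO.* Condition on $\tau_l=t$, and let $s$ be the multiplier, with mean $e^\theta$. The log-determinant, the prior and the Gamma entropy give $\mathbb E\log s$ the coefficient $(a_t-a_0)+(a_0-1)-(a_t-1)=0$. Up to a constant, their remaining terms sum to

$$
\psi_t+(T-t+1)\theta/2-a_0\rho(e^\theta).
$$

By independence, the expected precision at time $i$ is $\mathbb E_qe^{f_i(Z)}$. This proves (1).

*Moving one location.* Order a configuration by location, set $t_{L+1}=T+1$, and let $w_l=e^{\theta_1+\dots+\theta_l}$ and $w_0=1$. Moving $t_l$ from $t$ to $t+1$ without changing the order changes $\ell$ by

$$
\tfrac12\{(w_l-w_{l-1})X_t-\theta_l\}.\tag{S1}
$$

Stirling's formula gives $\psi_t=\frac12\log(2\pi/a_t)+O(1/a_t)$. Thus $-C\log T\le\psi_t\le C$, and $\psi_{t+1}-\psi_t=O(1/T)$ when $T-t\ge cT$.

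*Assumption 2 implies Assumption 1.* Take $\kappa=\sup|\log v|$. Clipping $f$ to $[-\kappa,\kappa]$ does not decrease $\bar\ell$ or $\ell_\infty$. By compactness and Riemann approximation, $M_k/T$ converges to the maximum of $\ell_\infty$ over functions with at most $k$ jumps.

If these maxima agreed for $L-1$ and $L$, an extra step could not improve a maximizer $f$ for $L-1$. Differentiating in the size of that step gives $\int_u^1(1-ve^f)=0$ for all $u$. Then $v=e^{-f}$ almost everywhere, which Assumption 2 excludes.

*The example $v(u)=e^{bu}$.* After optimizing the levels, one minimizes

$$
\int_0^{u_1}\rho(e^{bu})\,du+\sum_{l=1}^Lh_l\log\frac{\sinh(bh_l/2)}{bh_l/2},\qquad h_l=u_{l+1}-u_l,\quad u_{L+1}=1.
$$

This function is strictly convex, so Assumption 3 holds.

## S2 Auxiliary results for the proof of Theorem 1

### S2.1 Proof of Proposition 1

Split $\{1,\dots,T\}$ into consecutive blocks $I_j$ of length $m$, the last possibly shorter. Let $W_j=I_{j-1}\cup I_j\cup I_{j+1}$, and let

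$$
\Xi_j=m^{-1/2}\max_{I\subset W_j}\Big|\sum_{i\in I}\xi_i\Big|,
$$

where $I$ ranges over intervals. The inequalities of Doob and Rosenthal give $\mathbb P(\Xi_j>k)\le Ck^{-2-\gamma}$.

Let $\sqrt m\,d_j$ be the maximum of the objective minus its maximum over those $z$ that jump in $I_j$, with $d_j=\infty$ if there are none. Define $d_j^\circ$ in the same way after setting $\xi_i=0$ on $W_j$. Then $d_j^\circ$ is independent of the noise in $W_j$. Each $z$ has at most $A+1$ jumps, so

$$
d_j\le d_j^\circ+C_1\Xi_j,\qquad d_j^\circ\le d_j+C_1\Xi_j,\qquad C_1=2(A+2).
$$

Let $N_m=\#\{j:d_j\le1\}$, the number of blocks that meet $\mathcal U(\sqrt m)$. Put $Q(m)=\sup_{m'\ge m}\mathbb EN_{m'}$, which is at most $T$. We derive an inequality that bounds $Q$ in terms of itself.

*Step 1: blocks with large noise.* For an integer $k$, a block of length $k^2m$ contains $k^2$ blocks of length $m$. Hence $\#\{j:d_j\le k\}\le k^2N_{k^2m}$. Choose $k_1=k_1(A,\gamma)$ with $\mathbb P(\Xi_j\le k_1)\ge1/2$. By independence, for $k\ge1$,

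$$
\sum_j\mathbb P(d_j^\circ\le k)\le2\sum_j\mathbb P(d_j\le k+C_1k_1)\le Ck^2Q(m).
$$

Splitting the range of $\Xi_j$ dyadically and using independence again,

$$
\sum_j\mathbb P(d_j\le1,\ \Xi_j>k)
\le\sum_{n\ge0}\sum_j\mathbb P(\Xi_j>2^nk)\,\mathbb P(d_j^\circ\le1+C_12^{n+1}k)
\le C_2k^{-\gamma}Q(m).\tag{S2}
$$

Here $C_2$ depends only on $A$ and $\gamma$. Fix $k_0\ge1$ with $C_2k_0^{-\gamma}\le1/2$, and let $k_2=1+C_1k_0$.

*Step 2: a nearly optimal block has a fixed chance of being optimal.* Suppose that $3m\le T/A$ and that $I_{j-1}$ and $I_{j+1}$ have full length. Condition on noise outside $W_j$ for which $d_j^\circ\le k_2$. Let $z$ attain the restricted maximum in $d_j^\circ$, and let $\varsigma$ be the sign of its jump in $I_j$. This is its only jump in $W_j$.

Put $h=A(k_2+C_1+1)$. Let $b_i=-\varsigma h/\sqrt m$ on $I_{j-1}$, let $b_i=\varsigma h/\sqrt m$ on $I_{j+1}$, and let $b_i=0$ elsewhere. Then $\langle b,g(z)\rangle\ge h\sqrt m/A$, while $\langle b,g(z')\rangle=0$ for every $z'$ with no jump in $W_j$. Consider the event

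$$
\mathcal B=\Big\{\Big|\sum_{i\in I}(\xi_i-b_i)\Big|\le\sqrt m\ \text{ for all intervals }I\subset W_j\Big\}.
$$

On $\mathcal B$, the objective at $z$ exceeds that at every such $z'$ by at least $(h/A-k_2-C_1)\sqrt m>0$. So every maximizer jumps in $W_j$.

There are $m_0$ and $\beta>0$, depending only on $A$ and $\gamma$, such that $\mathbb P(\mathcal B)\ge\beta$ for $m\ge m_0$ and either sign. To see this, take any sequence of permitted noise laws with $m\to\infty$. The rescaled variance functions have slopes in $[1/A,A]$. Along a subsequence, the functional central limit theorem shows that the rescaled partial sums converge to Brownian motion with a continuous, strictly increasing clock. This process has full support among continuous paths started at zero, so $\mathbb P(\mathcal B)$ cannot tend to zero.

A maximizer jumps in at most $3(A+1)$ windows. Summing over the blocks under consideration gives

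$$
\beta\sum_j\mathbb P(d_j^\circ\le k_2)\le3(A+1).
$$

*Step 3: conclusion.* At most three blocks lack full neighbors, and there are at most $3A+1$ blocks if $3m>T/A$. If $d_j\le1$ and $\Xi_j\le k_0$, then $d_j^\circ\le k_2$. Steps 1 and 2 therefore give $\mathbb EN_m\le C+Q(m_0)/2$ for all $m\ge m_0$. Since $Q(m_0)$ is finite, $Q(m_0)\le2C$.

For $m<m_0$ we have $N_m\le|\mathcal U(\sqrt{m_0})|\le m_0N_{m_0}$, so $Q(1)$ is also bounded. Now (3) follows from $|\mathcal U(\sqrt m)|\le mN_m$, and (4) follows from (S2). ∎

### S2.2 Nearly optimal configurations

Assumption 1 is in force. We write $\bar X_I$ and $\bar v_I$ for averages over an interval $I$.

**Lemma 1.** *There are events $\mathcal E_T$, with probability approaching one, on which the following hold uniformly over intervals and at deterministic rates:*

$$
\sum_{i\in I}\xi_i=o(\kappa T),\qquad|I|\{\rho(\bar X_I)-\rho(\bar v_I)\}=o(\kappa^2T).
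$$

*Proof.* We use the bound $\rho(bx)\le C\{1+\rho(x)\}$, valid when $|\log b|$ is bounded.

For Gaussian noise, Bernstein's inequality and a union bound give $|\sum_I\xi_i|\le C(\sqrt{|I|\log T}+\log T)$ for all $I$, with probability approaching one. If $|I|\ge C'\log T$ with $C'$ large, Taylor's theorem bounds the second quantity by $C(\kappa\sqrt{T\log T}+\log T)$. For shorter intervals, the chi-squared Chernoff bound

$$
\mathbb P\Big\{|I|\,\rho\Big(|I|^{-1}\sum_{i\in I}\varepsilon_i^2\Big)>2x\Big\}\le2e^{-x}
$$

and a union bound control it by $C\log T$. These bounds suffice by Assumption 1b.

For fixed $\kappa$, Kolmogorov's inequality gives $\max_I|\sum_I\xi_i|=O_P(\sqrt T)$. This proves the first claim, and the second for $|I|\ge\eta T$ with $\eta>0$ fixed. For shorter intervals, convexity and the strong law give, uniformly,

$$
|I|\rho(\bar X_I)\le C\sum_{i\in I}\{1+\rho(\varepsilon_i^2)\}\le C\eta T+o_P(T).
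$$

Also $|I|\rho(\bar v_I)\le C\eta T$. Letting $\eta\to0$ completes the proof. ∎

From now on we work on $\mathcal E_T$ with $T$ large. Let $\Phi^*=\sup\Phi$ and $G(z)=\Phi^*-\Phi(z)$. Call $z$ *regular* if, after ordering,

$$
t_{l+1}-t_l\ge c_2T\ \text{ and }\ |\theta_l|\ge c_2\kappa\quad(1\le l\le L),\qquad\max_i|f_i(z)|\le2\kappa.
$$

**Lemma 2.** *For suitable $c_1,c_2>0$, every $z$ with $G(z)\le c_1\kappa^2T$ is regular. So is every configuration that maximizes $\ell$.*

*Proof.* A maximizer of $\bar\ell$ takes values in $[-\kappa,\kappa]$. Evaluating there shows that $\Phi^*$ and $\max\ell$ are at least $M_L-o(\kappa^2T)$. Since $\Phi\le\ell+C$, it suffices to treat $z$ with $\ell(f(z))\ge M_L-2c_1\kappa^2T$.

Let $f(z)$ take the value $\phi_l$ on $I_l=[t_l,t_{l+1})$. Let $f^\circ$ have the same segments, with value $\phi_l^\circ=-\log\bar v_{I_l}$ on each nonempty one and $\phi_0^\circ=0$ before $t_1$. Then

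$$
\ell(f(z))=\frac12\sum_l|I_l|\{\rho(\bar X_{I_l})-\rho(\bar X_{I_l}e^{\phi_l})\}
=\bar\ell(f^\circ)-\frac12\sum_l|I_l|\rho(\bar X_{I_l}e^{\phi_l})+o(\kappa^2T).
$$

Take $c_1\le\delta/6$. Since $\bar\ell(f^\circ)\le M_L$, we obtain

$$
\bar\ell(f^\circ)\ge M_{L-1}+\delta\kappa^2T/2,\qquad\sum_l|I_l|\rho(\bar X_{I_l}e^{\phi_l})\le6c_1\kappa^2T.\tag{S3}
$$

In particular, no $I_l$ is empty. Replacing $\phi_l^\circ$ by $\phi_{l-1}^\circ$ on $I_l$ removes a jump, and it changes $\bar\ell$ by at most $C\kappa|I_l||\phi_l^\circ-\phi_{l-1}^\circ|$. The first part of (S3) then forces $|I_l|\ge cT$ and $|\phi_l^\circ-\phi_{l-1}^\circ|\ge c\kappa$, with $c$ independent of $c_1$. The second part and Lemma 1 give $|\phi_l-\phi_l^\circ|\le C\sqrt{c_1}\,\kappa+o(\kappa)$. The claim follows for small $c_1$. ∎

Define

$$
D(t)=\inf\{G(z):t_l=t\text{ for some }l\},\qquad U(r)=\{t:D(t)\le r\}.
$$

Apply Proposition 1 to the deterministic compact set of regular configurations, with objective $\Phi/(C_0\kappa)$ and $g_i=-(e^{f_i}-1)/(2C_0\kappa)$, where $C_0\ge1$ is a large constant. By Lemma 2, $U(r)=\mathcal U(r/(C_0\kappa))$ for $r<c_1\kappa^2T$. For larger $r$ we have $|U(r)|\le T\le r/(c_1\kappa^2)$. Therefore

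$$
\mathbb E\big[|U(r)|1_{\mathcal E_T}\big]\le Cr^2/\kappa^2\qquad(r\ge1).\tag{S4}
$$

Moreover, (4) controls the noise near $U(r)$ whenever $r$ is fixed and $r\le\kappa\sqrt m$.

## S3 Proof of Theorem 1

Let $m=\lceil\kappa^{-2}\rceil$, so that $m=o(T)$. We write $R$ for a nonnegative $O_P(1)$ variable that does not depend on $q$ or $l$, and that may increase from line to line. By (S4),

$$
\sum_te^{-D(t)/(2L)}\le me^R.\tag{S5}
$$

*A lower bound for the ELBO.* Let $z^*$ maximize $\Phi$. Take $\alpha_l$ uniform on $t_l^*+\{0,\dots,m-1\}$ and $\theta_l(\cdot)\equiv\theta_l^*$. Expression (S1) is then $O(\kappa^2)$ plus a multiple of $\xi_t$, whose coefficient is $O(\kappa)$ and does not depend on $t$. Since $t_l^*\in U(0)$, (4) gives

$$
G\le Cm\kappa^2+\kappa\,O_P(\sqrt m)+Cm/T\le R
$$

on the support of this distribution. Its entropy is $L\log m$. By (1), every admissible $q$ therefore satisfies

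$$
\sum_kH(\alpha_k)-\mathbb E_qG\ge L\log m-R.\tag{S6}
$$

*Energy and entropy.* Gibbs' inequality, (S5) and $D(\tau_k)\le G(Z)$ give, for every $q$ and $k$,

$$
H(\alpha_k)\le\frac{\mathbb E_qG}{2L}+\log m+R.\tag{S7}
$$

Summing over $k$ and comparing with (S6) bounds $\mathbb E_qG$. Substituting this bound back into (S6) and (S7) yields

$$
\mathbb E_qG\le R,\qquad|H(\alpha_k)-\log m|\le R\quad\text{for all }k.\tag{S8}
$$

*The credible set.* Put $\bar G_l(t)=\min_\theta\mathbb E_qG((t,\theta),Z_{-l})$, so that $\bar G_l(t)\ge D(t)$. By (2), $\alpha_l\propto e^{-\bar G_l}$, and the logarithm of the normalizing constant is $H(\alpha_l)-\mathbb E_qG$. Hence

$$
\alpha_l(t)\le m^{-1}e^{R-\bar G_l(t)}\le m^{-1}e^{R-D(t)}.\tag{S9}
$$

Together with (S5), this shows that the mass outside $U(r)$ is at most $e^{R-r/2}$.

Fix $x\ge1$. On the event $R<x/2$, the set $U(2r_T+x)$ has mass greater than $p_T$, so it is at least as large as the credible set. This event has probability arbitrarily close to one when $x$ and $T$ are large. The first claim now follows from (S4) and Markov's inequality.

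*The initialization.* For fixed $\kappa$, (S7) gives $\sup\mathrm{ELBO}\le\Phi^*+R$. The maximum likelihood configuration is regular, and $\Phi-\ell$ varies by $O(1)$ over regular configurations. The variational distribution that puts $Z$ at this configuration thus has ELBO at least $\Phi^*-C$. Updates never decrease the ELBO, which proves the second claim. ∎

### S3.1 Proof of Corollary 1

The size bound is Theorem 1. Let $\beta_l$ be the smallest mass of a point in $\mathcal{CS}(\alpha_l,p)$. Points of mass at most $\beta_l$ carry total mass at least $1-p$, of which at least $(1-p)/2$ lies in $\mathcal{CS}(\alpha_l,(1+p)/2)$. Theorem 1 then gives

$$
1/\beta_l=O_P(1).\tag{S10}
$$

If sets $k\ne l$ shared a point, Lemma 2 would give $\mathbb E_qG\ge\beta_k\beta_lc_1\kappa^2T$. By (S8) and (S10), this has vanishing probability. ∎

## S4 Auxiliary lemma for the proofs of Theorems 2 and 3

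Assumption 2 is now in force, and $(q,l)$ is admissible. Let $\tilde z=(\hat t_k,\theta_k(\hat t_k))_{k\le L}$. Let $z^{k,t}$ be $\tilde z$ with its $k$th pair replaced by $(t,\theta_k(t))$. A mode of $\alpha_k$ has mass at least $e^{-H(\alpha_k)}$, so (S8) gives

$$
\prod_k\alpha_k(\hat t_k)\ge e^{-R},\qquad G(\tilde z)\le R,\qquad\sum_t\alpha_k(t)G(z^{k,t})\le R.\tag{S11}
$$

In particular, $\hat t_l\in U(R)$, and $\tilde z$ is regular with probability approaching one.

Under Assumption 3, call $z$ *$\eta$-close* if, after ordering, $|t_k/T-u_k|\le\eta$ and $|\theta_k-\vartheta_k|\le\eta$ for all $k$. On regular configurations, $\Phi/T-\ell_\infty\to0$ uniformly. Lemma 2 and compactness then give, for each $\eta>0$ and large $T$,

$$
G(z)\ge c(\eta)T\quad\text{unless }z\text{ is }\eta\text{-close}.\tag{S12}
$$

**Lemma 3.** *Let $J=\{t:|t-\hat t_l|<c_2T/2\}$. With probability approaching one, for all admissible $(q,l)$ and all $t,t'\in J$,*

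$$
\log\frac{\alpha_l(t')}{\alpha_l(t)}\ge\frac12\sum_{i=t}^{t'-1}\big\{(e^{\theta_l(t)}-1)\omega_iX_i-\theta_l(t)\big\}-\frac{C|t'-t|}{T}.\tag{S13}
$$

*For $t'<t$ the sum means $-\sum_{i=t'}^{t-1}$. The weights satisfy $\max_{i\in J}|\omega_i-\omega|\le R/T$ for some $\omega\in[0,C]$. Under Assumption 3, $\omega\to\lambda_{l-1}$ in probability.*

*Proof.* Use the value $\theta_l(t)$ as a candidate in (2) at $t'$. This gives (S13) with

$$
\omega_i=\prod_{k\ne l}\Big\{1+\sum_{s\le i}\alpha_k(s)(e^{\theta_k(s)}-1)\Big\}.
$$

Let $k\ne l$ and $s\le\max J$, and write $\theta=\theta_k(s)$. We claim that $G(z^{k,s})\ge cT(1+e^\theta)$ if $z^{k,s}$ is not regular. For $\theta$ below any fixed constant, this is Lemma 2. For large $\theta$, note that $\sum_{i\ge\max J}X_i\ge cT$. Hence $\Phi(z^{k,s})\le CT(1+\theta)-cTe^\theta$, while $\Phi^*\ge-T$, which proves the claim.

By (S11), the irregular terms contribute at most $R/T$ in total absolute value to each factor of $\omega_i$. The regular terms have bounded $\theta_k(s)$, and none has $s\in J$. This proves the bounds on the weights.

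Under Assumption 3, (S11) and (S12) show that $\alpha_k$ gives mass $1-O_P(1/T)$ to those $s$ for which $z^{k,s}$ is $\eta$-close. On $J$, the $k$th factor therefore tends to $e^{\vartheta_k}$ if $k<l$, and to $1$ if $k>l$. ∎

## S5 Proof of Theorem 2

We use the following classical facts (Bolthausen, 1976; Bertoin and Doney, 1994; Denisov and Wachtel, 2015). Let $S$ be a random walk with centered, continuously distributed i.i.d. steps that have $2+\gamma$ moments. For every $a\ge0$,

$$
\sqrt n\,\mathbb P(a+S_i>0,\ 1\le i\le n)\to\varphi(a)\in(0,\infty),\qquad\varphi(a)=\mathbb E[\varphi(a+S_1);\,a+S_1>0].
$$

Conditionally on this event, $S_n/\sqrt n$ has a Rayleigh limit that does not depend on $a$. The walk conditioned to stay positive is the Doob transform by $\varphi$.

By the Markov property and Scheffé's lemma, any fixed number of initial steps under the finite conditioning converges in total variation to those of the Doob transform. These steps are asymptotically independent of $S_n/\sqrt n$.

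Now split an unconditioned walk of length $m$ at its maximum. Given the position of the maximum, the two sides are independent conditioned walks, and the rescaled position has an arcsine limit. Put

$$
x=\frac{\max_kS_k}{\sqrt m},\qquad y=x-\frac{S_m}{\sqrt m},\qquad O=\frac{\max_k|S_k|}{\sqrt m}.
$$

It follows that any fixed number of steps on either side of the maximum converges in total variation, and is asymptotically independent of $(x,y)$. By Donsker's theorem, $(x,y,O)$ converges to Brownian functionals $(x_\infty,y_\infty,O_\infty)$, each with a continuous distribution.

*Step 1: reduction to one block.* Stationarity of $\ell_\infty$ in $u_l$ gives $v(u_l)=v_l^*$. By (S12), if $\eta=\eta_T\to0$ slowly enough, every $z$ with $G(z)\le\sqrt T$ is $\eta$-close. We take $\eta\ge1/\log T$ and set $m=\lfloor\eta^{-1/2}\rfloor$.

Let $s_j=s_0+jm$, where $s_0=s_0(T)$ is any deterministic integer. Retain the blocks $[s_j,s_{j+1}]$ that meet $[T(u_l-\eta),T(u_l+\eta)]$. For $t$ in their union, let $\Psi(t)$ be the maximum of $\Phi$ subject to $t_l=t$, with all other coordinates obeying the bounds that define $\eta$-closeness. Then $\max\Psi=\Phi^*$ on $\mathcal E_T$. Let $j^*$ index a block that contains a maximizer of $\Psi$.

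Define $\Psi_j$ like $\Psi$, but with $\xi_i=0$ for $s_j\le i<s_{j+1}$. Put

$$
A_j=\frac{\max_{t\le s_j}\Psi_j(t)-\Psi_j(s_j)}{\sqrt m},\qquad
B_j=\frac{\max_{t\ge s_{j+1}}\Psi_j(t)-\Psi_j(s_{j+1})}{\sqrt m}.
$$

These variables are independent of the walk

$$
S^j_k=\frac{\vartheta_l}{2}\sum_{i=0}^{k-1}(\varepsilon_{s_j+i}^2-1),\qquad0\le k\le m,
$$

whose law does not depend on $j$. Write $x_j,y_j,O_j$ for its functionals.

By (S1) and $v(u_l)=v_l^*$, the function $\Psi_j$ varies by $O(m\eta)=o(1)$ over block $j$. Since $\Phi$ is linear in $\xi$,

$$
\Psi(t)=\Psi_j(t)+S^j_{k(t)}+E_j+O\Big(\eta\sum_{s_j\le i<s_{j+1}}|\varepsilon_i^2-1|\Big),
$$

where $k(t)$ is $t-s_j$ clipped to $[0,m]$, and $E_j$ does not depend on $t$. On $\{O_j\le K\}$ the error is $O(K\eta m^{3/2})=o(1)$. On that event, the maximum of $\Psi$ over block $j$ exceeds its maximum over $t\le s_j$ by $\sqrt m(x_j-A_j)+o(1)$. It exceeds the maximum over $t\ge s_{j+1}$ by $\sqrt m(y_j-B_j)+o(1)$.

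*Step 2: the law of the selected block.* Define the coordinatewise nondecreasing function

$$
h_T(a,b)=\sum_j\mathbb P(A_j\le a,\ B_j\le b).
$$

Let $\mathcal I_r$ be the event that $\{t:\Psi(t)\ge\max\Psi-r\}$ lies in block $j^*$. Fix $K,r,\epsilon>0$. For large $T$ and any measurable set $\mathcal C$ of paths, summing over $j$ and using independence gives

$$
\mathbb P(S^{j^*}\in\mathcal C,\ \mathcal I_r)\ge\mathbb E[h_T(x-\epsilon,y-\epsilon);\ S\in\mathcal C,\ O\le K],\tag{S14}
$$

$$
\mathbb P(O_{j^*}\le K)\le\mathbb E[h_T(x+\epsilon,y+\epsilon);\ O\le K].\tag{S15}
$$

By (S14), $h_T(a,a)\,\mathbb P(x>a+1,\,y>a+1,\,O\le a+2)\le1$ for each $a\ge0$ and large $T$. The probability has a positive limit, so the $h_T$ are locally bounded.

By Helly's theorem, every subsequence has a further subsequence along which $h_T\to h$ at continuity points. Here $h$ is the distribution function of a locally finite measure on $[0,\infty)^2$. Its discontinuities lie on countably many horizontal and vertical lines, which every translate of $(x_\infty,y_\infty)$ avoids almost surely.

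Inequality (4) gives $O_{j^*}=O_P(1)$, because $\varepsilon_i^2-1=\xi_i/v_l^*+O(\eta|\xi_i|)$ on the retained blocks and $m\eta\to0$. Letting $T\to\infty$, then $\epsilon\to0$, then $K\to\infty$ in (S15) gives $\mathbb Eh(x_\infty,y_\infty)\ge1$.

Let $\mathcal C$ require that the maximum be at least $n$ steps from both ends, and that the $n$ steps on either side lie in a given Borel set. Let $P_{\mathcal C}$ be the limiting probability of this event for the unconditioned walk. By asymptotic independence, for every $M$ the lower limit of the right side of (S14) is at least

$$
P_{\mathcal C}\,\mathbb E\min\{h(x_\infty-\epsilon,y_\infty-\epsilon),M\}-M\,\mathbb P(O_\infty>K).
$$

Letting $K\to\infty$, then $\epsilon\to0$, then $M\to\infty$ gives $\liminf\mathbb P(S^{j^*}\in\mathcal C,\mathcal I_r)\ge P_{\mathcal C}$. The same holds for the complementary Borel set. Hence the limit is $P_{\mathcal C}$, and $\mathbb P(\mathcal I_r)\to1$.

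Let $t^\dagger$ be the time in block $j^*$ at which $S^{j^*}$ is maximal. We have shown that the walk seen from $t^\dagger$ converges in finite-dimensional distributions to $(-|\vartheta_l|V_{i\,\mathrm{sign}\,\vartheta_l}/2)_i$. We have also shown that $|t^\dagger-s_0|\to\infty$ in probability.

Finally, the $l$th locations of ordered configurations with $G\le r$ have diameter at most $m$, with probability approaching one. This set does not depend on $\eta$, and $m$ may diverge arbitrarily slowly. Its diameter is therefore $O_P(1)$.

*Step 3: passage to $\alpha_l$.* We have $\Psi(t^\dagger)=\Phi^*-o_P(1)$. The diameter bound and (S11) give $\hat t_l-t^\dagger=O_P(1)$. By (S11), the $\alpha_l$-mass of $\{t:G(z^{l,t})>r\}$ is at most $R/r$. Thus the laws $\alpha_l(t^\dagger+\cdot)$ are tight in probability.

Fix $i$ and put $t'=t^\dagger+i$. By Step 2, observations at bounded distance from $t^\dagger$ are $O_P(1)$. Inequality (S13) with $t=\hat t_l$ then gives $1/\alpha_l(t')=O_P(1)$. By (S11) and (S12), $\theta_l(t')\to\vartheta_l$ in probability.

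Apply (S13) in both directions between $t^\dagger$ and $t'$. Since $(e^{\vartheta_l}-1)\lambda_{l-1}v_l^*=\vartheta_l$,

$$
\log\frac{\alpha_l(t^\dagger+i)}{\alpha_l(t^\dagger)}=\frac{\vartheta_l}2\sum_{s=t^\dagger}^{t^\dagger+i-1}(\varepsilon_s^2-1)+o_P(1).
$$

Together with tightness, this proves that the limiting series is finite and gives the stated convergence in $\ell^1$, centered at $t^\dagger$. Since $V_i>0$ for $i\ne0$, we have $\mathbb P(\hat t_l=t^\dagger)\to1$.

The argument for (S10) applies to any admissible pair. With tightness, it places the credible set within $O_P(1)$ of $t^\dagger$. The set therefore contains $s_0$ with vanishing probability. As $s_0(T)$ was arbitrary, the last claim follows. ∎

## S6 Proof of Theorem 3

### S6.1 Case of a gradual change

Let $m=\lfloor cr_T^2\rfloor$ with $0<c<1/2$. Then $m\to\infty$ and $m^2/T\le\sqrt m$. Put $\theta=\theta_l(\hat t_l)$, which is bounded, and let

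$$
\mu=\tfrac12\{(e^\theta-1)\omega v_{\hat t_l}-\theta\}.
$$

In (S13) with $t=\hat t_l$, replace $\omega_iX_i$ by $\omega v_{\hat t_l}$. Over at most $m$ steps, the variation of $\omega_i$ contributes $O_P(1)$, and that of $v_i$ contributes $O(m^2/T)$. The noise contributes $O_P(\sqrt m)$ by (4), because $\hat t_l\in U(R)$. Hence, for $|s|\le m$,

$$
0\ge\log\frac{\alpha_l(\hat t_l+s)}{\alpha_l(\hat t_l)}\ge\mu s-\Lambda\sqrt m.
$$

Here $\Lambda=O_P(1)$ uniformly over the pairs considered, and its limiting tail bound does not depend on $c$.

Taking $s=\pm m$ gives $|\mu|m\le\Lambda\sqrt m$. With (S11), this yields

$$
\alpha_l(\hat t_l+s)\ge\exp(-R-2\Lambda\sqrt c\,r_T)\qquad(|s|\le m).
$$

For small $c$ and large $T$, the right side is at least $e^{-r_T}$ with probability at least $1-\epsilon$. A set of mass greater than $1-e^{-r_T}$ must then contain all these $2m+1$ points. ∎

### S6.2 Case of a jump

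The right and left derivatives of $\ell_\infty$ in $u_l$ are $\frac12(\lambda_l-\lambda_{l-1})\{v(u_l\pm)-v_l^*\}$. By optimality and the hypothesis, the right derivative is strictly negative and the left one is strictly positive. Only the former is needed if $u_l=0$.

Let $t^\circ=\max(1,\lceil Tu_l\rceil)$, and fix a small $\eta>0$. By (S1), in any $\eta$-close configuration, moving the $l$th location from $t^\circ$ to $t$ lowers $\Phi$ by at least

$$
2c|t-t^\circ|-C\Big|\sum_{i=t^\circ}^{t-1}\xi_i\Big|\ge c|t-t^\circ|-R.
$$

The last bound holds simultaneously for all $t$, by the Hájek–Rényi inequality. Using (S12) for the remaining configurations, we get

$$
G\big((t,\theta),\tilde z_{-l}\big)\ge c|t-t^\circ|-R\qquad\text{for all }t\text{ and }\theta.
$$

By (S11), $Z_{-l}=\tilde z_{-l}$ has $q$-probability at least $e^{-R}$. Since $G\ge0$, it follows that $\bar G_l(t)\ge ce^{-R}|t-t^\circ|-R$. Then (S9) gives

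$$
\alpha_l(t)\le\exp\big(R-ce^{-R}|t-t^\circ|\big).
$$

An interval of length $O_P(r_T)$ thus has mass greater than $1-e^{-r_T}$. ∎

### S6.3 Proof of Corollary 2

The first claim is Theorem 3(i) with $r_T=\log T$. For a step function with $L$ discontinuities, $f=-\log v$ is the unique maximizer of $\ell_\infty$. By the mean value theorem, $v_l^*$ lies strictly between $1/\lambda_{l-1}=v(u_l-)$ and $1/\lambda_l=v(u_l)$. Theorem 3(ii) therefore applies to every component. ∎
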